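\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\title{Ergodic coherence: A short proof from one-sided sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Ergodic Coherence theorem of Novaes, Roque dos Santos and Pereira: a basis in which an ergodic map is sparse can be adapted so that the map stays sparse and the basis functions, sampled along most long orbits, are nearly orthogonal. We give a short proof in which the deepest result quoted is dominated convergence. It replaces the coherence bound by one-sided inequalities that are linear in sums along the orbit, so no time average has to be shown to converge. The same inequalities give stability under basis extension without the restricted isometry property.
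\end{abstract}

\section{Introduction}

The equations governing a network are often unknown, while its trajectories can be measured. To recover the equations, one evaluates candidate functions along a trajectory and solves a linear system for their coefficients. The outcome depends on the columns of this system. When two of them are almost parallel, a small measurement error can create a spurious connection. The \emph{coherence} of the system measures how close it comes to this situation.

Novaes, Roque dos Santos and Pereira \cite[Theorem 3]{NRP} showed that, for ergodic dynamics, a change of basis makes the coherence arbitrarily small without loss of sparsity. They orthonormalize the basis and apply Birkhoff's theorem to each product of two basis functions. They then make each limit uniform by Egorov's theorem, add up the exceptional sets, and follow the sparsity through a QR factorization. To deduce stability under basis extension, they bound restricted isometry constants and invoke the recovery theorem of Cand\`es \cite{Candes}.

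In this work, we keep their idea of orthonormalizing with respect to the invariant measure and replace the rest. The starting point is that, for any two columns,
\[
|\langle u_i,u_j\rangle|<\eta_0\min\{\|u_i\|_2^2,\|u_j\|_2^2\}
\quad\Longrightarrow\quad
\frac{|\langle u_i,u_j\rangle|}{\|u_i\|_2\|u_j\|_2}<\eta_0 .
\]
The condition on the left just says that four sums along the orbit are negative. We show that $(i)$ an upper bound on such sums, proved here in a few lines, gives the theorem, and $(ii)$ the resulting inequality also gives stability under basis extension. The theorems of Birkhoff, Egorov and Cand\`es are not invoked. The compactness, smoothness and absolute continuity assumed in \cite{NRP} are not needed.

\section{The recovery problem}

\subsection{The basis functions}

Let $(X,\mu)$ be a probability space. We call $(f,\mu)$ an \emph{ergodic dynamical system} if $f:X\to X$ is measurable, preserves $\mu$, and every measurable set $E$ with $f^{-1}(E)=E$ has measure $0$ or $1$. For an observable $h:X\to\mathbb R$ we write
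\[
S_nh=\sum_{k=0}^{n-1}h\circ f^k,\qquad S_0h=0 .
\]

A \emph{set of basis functions} is a family $\mathcal L=\{\phi_1,\dots,\phi_m\}$ of square integrable functions $X\to\mathbb R^d$ that is linearly independent in $L_2(\mu)$. The inner product of $L_2(\mu)$ is $\int\phi\cdot\psi\,d\mu$. Given an initial condition $x_0$ and a length $n$, the matrix $\Theta(\mathcal L)$ has columns
\[
u_i=\frac1{\sqrt n}\big(\phi_i(x_0),\phi_i(f(x_0)),\dots,\phi_i(f^{n-1}(x_0))\big)\in\mathbb R^{nd},
\]
so that
\begin{equation}\label{eq:gram}
\langle u_i,u_j\rangle=\frac1n\,S_n(\phi_i\cdot\phi_j)(x_0).
\end{equation}
We take $m\ge2$, since otherwise there is no pair of columns to compare.

\subsection{Sparsity and coherence}

Let $F:X\to\mathbb R^d$ be the function to be recovered. In \cite{NRP} it is the map $f$ written in coordinates, or one of its coordinates. Appendix~\ref{app} compares the conventions in detail.

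\begin{definition}[Sparse Representation]
The function $F$ is $s$-sparse in $\mathcal L$ if it is a linear combination of at most $s$ elements of $\mathcal L$.
\end{definition}

\begin{definition}[Coherence]
The coherence of a matrix $\Theta$ with nonzero columns $u_1,\dots,u_m$ is
\[
\eta(\Theta)=\max_{i\ne j}\frac{|\langle u_i,u_j\rangle|}{\|u_i\|_2\|u_j\|_2}.
\]
\end{definition}

\section{Coherence and stability of adapted bases}

\subsection{Adapted bases have small coherence}

\textbf{Dynamical information: Negative drift.} Ergodicity enters only through the following classical lemma, known in queueing theory from the work of Loynes \cite{Loynes}. The proof is also classical. It uses running maxima in the manner of Garsia \cite{Garsia}; see \cite[Chapter 2]{BB} and \cite[Section 4.1]{KH}. Birkhoff's theorem can itself be deduced from one-sided statements of this kind \cite{KH,Chin}. We use the one-sided statement directly, and prove it in full.

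\begin{lemma}\label{lem}
Let $(f,\mu)$ be an ergodic dynamical system. If $h:X\to\mathbb R$ is integrable and $\int h\,d\mu<0$, then $\sup_{n\ge0}S_nh<\infty$ almost everywhere.
\end{lemma}

\begin{proof}
The functions $M_N=\max_{0\le n\le N}S_nh$ are nonnegative, integrable and nondecreasing in $N$. Since $S_{n+1}h=h+(S_nh)\circ f$, they satisfy
\[
M_{N+1}=\max\{0,\;h+M_N\circ f\}.
\]
Hence the set $E=\{M_N\to\infty\}$ equals $f^{-1}(E)$ and, because $f$ preserves $\mu$,
\[
0\le\int(M_{N+1}-M_N\circ f)\,d\mu=\int\max\{-M_N\circ f,\;h\}\,d\mu .
\]
The last integrand is at most $|h|$ in absolute value and tends to $h$ on $E$. If $\mu(E)=1$, dominated convergence would give $\int h\,d\mu\ge0$. So $\mu(E)=0$ by ergodicity.
\end{proof}

Theorem~\ref{thm} below contains \cite[Theorem 3]{NRP}. We also require the new basis to have the same span as the old one. This holds for the construction in \cite{NRP}, and without it one could simply discard basis functions.

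The proof in \cite{NRP} is the only earlier one we know. Related results assume more about the dynamics. Tran and Ward \cite{TW} prove exact recovery for Lorenz-like systems from an almost sure invariance principle. Their good initial conditions form a sublevel set of an almost everywhere finite function, and ours will too. Quantitative guarantees under mixing hypotheses are given by Ho, Schaeffer, Tran and Ward \cite{HSTW} and by Pereira, Roque dos Santos and van Strien \cite{PRS}.

\emph{Limitations.} As in \cite{NRP}, the new basis depends on $\mu$ and on which basis functions occur in $F$, and no bound on $n_0$ is claimed.

\begin{theorem}[Ergodic Coherence]\label{thm}
Let $(f,\mu)$ be an ergodic dynamical system and let $F$ be $s$-sparse in a set of basis functions $\mathcal L_0$. Then some set of basis functions $\mathcal L$, with the same span as $\mathcal L_0$, has the following properties.
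\begin{itemize}
\item[(i)] For all $\eta_0>0$ and $\varepsilon\in(0,1)$ there are $n_0>0$ and $G\subset X$ with $\mu(G)>1-\varepsilon$ such that $\eta(\Theta(\mathcal L))<\eta_0$ whenever $x_0\in G$ and $n>n_0$.
\item[(ii)] $F$ is $s$-sparse in $\mathcal L$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: The basis.} Take an $L_2(\mu)$-orthonormal basis of the span of the at most $s$ elements of $\mathcal L_0$ that occur in $F$. Complete it to an orthonormal basis $\mathcal L=\{\phi_1,\dots,\phi_m\}$ of the span of $\mathcal L_0$. Then (ii) holds.

\emph{Step 2: The coherence.} For $i\neq j$, the observables
\[
h_{ij}^{\pm}=\pm\,\phi_i\cdot\phi_j-\eta_0|\phi_i|^2+\frac{\eta_0}2
\]
have integral $-\eta_0/2$. By Lemma~\ref{lem}, the function $M=\max_{i\ne j,\,\pm}\,\sup_n S_nh_{ij}^\pm$ is finite almost everywhere. So for $n_0$ large enough the set $G=\{M\le\eta_0n_0/4\}$ has measure greater than $1-\varepsilon$. If $x_0\in G$ and $n>n_0$, then $\frac1nS_nh^\pm_{ij}(x_0)<\eta_0/4$, which by \eqref{eq:gram} reads
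\begin{equation}\label{eq:key}
|\langle u_i,u_j\rangle|<\eta_0\Big(\|u_i\|_2^2-\frac14\Big)\qquad\text{for all } i\ne j .
\end{equation}
In particular, no column is zero. Taking $u_i$ to be the shorter column of each pair, we get $|\langle u_i,u_j\rangle|<\eta_0\|u_i\|_2\|u_j\|_2$, which is (i).
\end{proof}

\subsection{Approximate solutions are stable under basis extension}

Step 2 uses only that $\mathcal L$ is orthonormal. For small $\eta_0$, its conclusion \eqref{eq:key} makes the Gram matrix of the columns diagonally dominant. The usual Gershgorin estimate then gives the stability result for which the theorem was designed.

\begin{coro}[Stability under basis extension]\label{cor}
Let $(f,\mu)$ be an ergodic dynamical system, let $\{\psi_1,\dots,\psi_m\}$ be a set of basis functions, and let $F$ be $s$-sparse in $\{\psi_1,\dots,\psi_p\}$, where $p<m$. Then there is a basis $\mathcal L=\{\phi_1,\dots,\phi_m\}$ with the same span, whose first $p$ elements span the same space as $\psi_1,\dots,\psi_p$, such that $F=\sum_{i\le p}c_i\phi_i$ with at most $s$ nonzero $c_i$, and the following holds.

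For each $\varepsilon\in(0,1)$ there are $n_0>0$ and $G\subset X$ with $\mu(G)>1-\varepsilon$ with this property. Let $x_0\in G$ and $n>n_0$, and write $\Theta(\mathcal L)=[A,B]$, where $A$ has $p$ columns. Let $v=Ac+z$ be the samples of $F$, with an error $\|z\|_2\le\rho$. Then every $w=(w_1,w_2)$ with $\|[A,B]w-v\|_2\le\rho$ satisfies
\[
\|w_1-c\|_2\le4\rho\qquad\text{and}\qquad\|w_2\|_2\le4\rho .
\]
\end{coro}

\begin{proof}
In Step 1, complete the basis first within the span of $\psi_1,\dots,\psi_p$ and then within the whole span. Apply Step 2 with $\eta_0=1/(m-1)$. For any $e\in\mathbb R^m$, the bound $2|e_ie_j|\le e_i^2+e_j^2$ and \eqref{eq:key} give
\[
\|\Theta(\mathcal L)e\|_2^2\ \ge\ \sum_i e_i^2\Big(\|u_i\|_2^2-\sum_{j\ne i}|\langle u_i,u_j\rangle|\Big)\ \ge\ \frac14\|e\|_2^2 .
\]
For $e=w-(c,0)$ we have $\|\Theta(\mathcal L)e\|_2\le2\rho$, so $\|e\|_2\le4\rho$.
\end{proof}

Taking $w$ of least $L_1$ norm among the vectors that satisfy the constraint gives \cite[Corollary 1]{NRP}. Doing the same among those with $w_2=0$ gives the recovery from $A$ alone in \cite[Proposition 3]{NRP}. The bound also covers the least squares solution, which satisfies the constraint because $(c,0)$ does.

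This argument asks for coherence of order $1/m$, whereas the route through restricted isometry asks for order $1/s$. The difference affects only the size of $n_0$, which neither statement specifies.

\section{Conclusions}

We proved the Ergodic Coherence theorem from the fact that an observable with negative mean has sums bounded above along almost every orbit. Sparsity comes from completing an orthonormal basis, and the good initial conditions form one sublevel set. The single inequality \eqref{eq:key} then handles the normalization of the columns, their coherence, and stability under basis extension.

\appendix

\section{Comparison of conventions}\label{app}

\emph{Phase space.} In \cite{NRP}, $X$ is a compact subset of $\mathbb R^d$ or a parallelizable manifold such as a torus, and the expansion of $f$ is read in coordinates. Theorem~\ref{thm} needs no continuity, so any measurable coordinates will do, for instance $[0,2\pi)^d$ on the torus. If each coordinate of $f$ is expanded separately in scalar functions, apply the theorem to each with $\varepsilon/d$, intersect the sets $G$, and take the largest $n_0$.

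\emph{Independence.} Square integrability and independence in $L_2(\mu)$ are implicit in \cite{NRP}, where each Gram--Schmidt vector is divided by its $L_2(\mu)$ norm. Under the hypotheses of \cite{NRP}, redundant families can be allowed as well. Since $\mu$ is invariant and absolutely continuous, no coordinate of $f$ vanishes almost everywhere. We may therefore start Step 1 from $\phi_1=F/\|F\|_{L_2(\mu)}$ and complete to an orthonormal basis of the span of $\mathcal L_0$ in $L_2(\mu)$. Then $F$ is $1$-sparse, and Step 2 is unchanged.

\emph{Normalization.} Coherence is defined in \cite{NRP} for columns of unit length, which agrees with our definition. The proof there estimates the time averages \eqref{eq:gram}. To bound these too, include the observables $\pm\phi_i\cdot\phi_j-\eta_0/2$, for $i\neq j$, in the maximum defining $M$. Step 2 then also gives $|\langle u_i,u_j\rangle|<3\eta_0/4$.

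\end{document}
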